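\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage{amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}

\title{The Adaboost problem on sparse random data: exact threshold, hard core and polynomial convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove the sparse counterpart of Cover's theorem on linear separability and draw its consequences for boosting. Take $n$ features and $\alpha n$ randomly labelled examples, each with $\omega\geq3$ nonzero features placed at random. The threshold for weak learnability is exactly twice the $\omega$-XORSAT threshold: it is $\alpha\approx1.8359$ for $\omega=3$, against $2$ for dense data. At this point the hard core of the Adaboost problem jumps from the empty set to an explicit proportion of the examples. On both sides of the threshold, there are nearly optimal weights of polynomial size. Parallel coordinate descent therefore converges in polynomially many iterations, although its worst case is exponential.
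\end{abstract}

\section{Introduction}

Adaboost~\cite{FS} builds a classifier by minimising the exponential loss over the linear combinations of $n$ weak hypotheses, or features. Its speed is governed by the hard core of the $m$ training examples. This is the set of examples that no combination classifies correctly without misclassifying another one. The convergence is linear when the hard core is empty (weak learnability) or contains every example (attainability). In the remaining, mixed, case an accuracy $\epsilon$ takes $O(1/\epsilon)$ iterations~\cite{MRS,Tel}.

Fercoq~\cite{Fer} introduced a randomised parallel coordinate descent method for data in which each example has at most $\omega$ nonzero features. He gave a bound for each of the three cases and pointed out that the constants in these bounds are hard to evaluate. They can be exponential in $n$ even for $\omega=3$. Two questions remain: which case do typical sparse data fall into, and is the method polynomial on such data?

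For dense data, the first question was answered by Wendel~\cite{Wen} and Cover~\cite{Cov}. Randomly labelled points in general position pass directly from weak learnability to attainability at $m=2n$. Cand\`es and Sur~\cite{CS} found the threshold for Gaussian features and logistic labels. Sparse vectors, however, are far from general position. Winder~\cite{Win} counts the separable labellings of arbitrary points, by an alternating sum over all their subsets.

For sparse random inequalities in bounded variables, Gamarnik~\cite{Gam} proved that there is a threshold for approximate feasibility, without an explicit value. The pure literal rule~\cite{BFU,Mol} gives a sufficient condition for separability, which reads $m<1.63\,n$ when $\omega=3$.

Sparse random equations modulo~2 are much better understood. Their satisfiability threshold $c_\omega$, called the XORSAT threshold, is known~\cite{DM,DGM,PS}, and so is their rank~\cite{CFP,ACGM}.

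In this paper, we answer both questions for sparse random data. The link between inequalities and equations is a counting principle that goes back to Lawrence~\cite{Law}: a convex set meets as many orthants as coordinate subspaces. For graphs it gives McDiarmid's equivalence between random orientations and percolation~\cite{McD,KM}.

Theorem~\ref{thm:general} applies this principle to an arbitrary feature matrix. Under random labels, an example is in the hard core exactly as often as it is in the span of a random half of the other examples. Theorem~\ref{thm:threshold} shows that the threshold for sparse data is $m=2c_\omega n$, and gives the size of the hard core beyond it. Theorem~\ref{thm:convergence} and Proposition~\ref{prop:weak} then prove polynomial convergence on both sides of the threshold. Finally, Proposition~\ref{prop:attain} shows that the mixed case lasts until $m\sim\frac2\omega n\log n$.

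\section{The Adaboost problem on random data}

We keep the notation of~\cite{Fer}. The feature matrix $M\in\R^{m\times n}$ has rows $a_1,\dots,a_m$, the labels are $y\in\{-1,1\}^m$, and $A_{j,i}=y_jM_{j,i}$. We write
\[
f(x)=\frac1m\sum_{j=1}^m e^{x_j},\qquad F(\lambda)=\log f(A\lambda),
\]
and $\bar f_A=\inf_\lambda f(A\lambda)$. The hard core is
\[
H(A)=\{j : \exists\,\phi\geq0,\ A^T\phi=0,\ \phi_j>0\}.
\]
By Gordan's theorem, $H(A)$ is empty if and only if $A\lambda<0$ for some $\lambda$, and then $\bar f_A=0$. Otherwise $\bar f_A\geq1/m$.

\begin{defn}
Fix $\omega\geq3$ and $\alpha>0$, and let $m=\lfloor\alpha n\rfloor$. In the \emph{sparse random model}, the rows of $M$ are independent and the support of each is a uniform $\omega$-subset of $\{1,\dots,n\}$. The nonzero entries are either all equal to $1$ (\emph{binary} features) or independent uniform signs (\emph{signed} features). The labels are uniform and independent of $M$.
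\end{defn}

All our results hold for both kinds of features. An event holds with high probability (w.h.p.) if its probability tends to~$1$ as $n\to\infty$.

For $c>0$, let $\rho=\rho(c)$ be the largest solution in $[0,1)$ of
\begin{equation}\label{eq:rho}
\rho=1-\exp(-c\omega\rho^{\omega-1}),
\end{equation}
and define
\begin{gather*}
R(c)=c+\rho-c\omega\rho^{\omega-1}+c(\omega-1)\rho^\omega,\\
c_\omega=\inf\{c : R(c)<c\},\qquad \alpha_\omega=2c_\omega .
\end{gather*}

With $\mu=-\log(1-\rho)$, the positive solutions of~\eqref{eq:rho} are given by $c=\mu/(\omega\rho^{\omega-1})$. The derivative of this expression has the sign of $(e^\mu-1)/\mu-(\omega-1)$, so it first decreases and then increases. Its minimum is at most $c_\omega$, because $R(c)=c$ when $\rho=0$. Hence, for $c>c_\omega$, the function $\rho(c)$ is positive, smooth and increasing, and
\begin{equation}\label{eq:theta}
\theta:=\frac{(\omega-1)\mu}{e^\mu-1}<1 .
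\end{equation}
Differentiating~\eqref{eq:rho} gives $(1-\theta)\rho'=\omega(1-\rho)\rho^{\omega-1}$, from which
\begin{equation}\label{eq:Rprime}
R'(c)=1-\rho(c)^\omega\qquad(c>c_\omega).
\end{equation}

\section{The hard core}

\subsection{General case}

Here $M$ is any real matrix. We start from arbitrary labels $y^*$ and obtain $y$ by flipping each of them independently with probability $\eta\leq1/2$. Uniform labels correspond to $\eta=1/2$.

Let $Q(y)=\prod_j y_j\R_+$ be the closed orthant with signs $y$. Let $I_p$ be a random set containing each index independently with probability $p$, and let $\R^I$ be the space of vectors supported in~$I$. The next lemma is a weighted form of Lawrence's principle~\cite{Law}.

\begin{lem}\label{lem:reflect}
Let $Q'$ be a product of independent factors, the $j^{th}$ being $\R$ with probability $\eta$, $\{0\}$ with probability $\eta$, and $y_j^*\R_+$ otherwise. For every convex set $\K\subseteq\R^m$,
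\[
\Prob(\K\cap Q(y)\neq\emptyset)=\Prob(\K\cap Q'\neq\emptyset).
\]
In particular, for uniform labels, the infimum of a convex function has the same law over $Q(y)$ as over $\R^{I_{1/2}}$.
\end{lem}
\begin{IEEEproof}
We replace the factors one at a time. Fix all of them except the $j^{th}$. The values of $u_j$, for $u\in\K$ whose other coordinates lie in their factors, form an interval $J$. It meets at least one half-line if and only if it is nonempty, and it meets both if and only if it contains $0$. Thus
\[
\mathbf 1_{J\cap\R_+\neq\emptyset}+\mathbf 1_{J\cap\R_-\neq\emptyset}=\mathbf 1_{J\neq\emptyset}+\mathbf 1_{0\in J}.
\]
We may therefore move a probability $\eta$ from each half-line to $\R$ and to $\{0\}$. For the last claim, take for $\K$ the strict sublevel sets of the function.
\end{IEEEproof}

\begin{thm}\label{thm:general}
Let $\pi_j(p)$ be the probability that $a_j$ is in the span of $\{a_l : l\in I_p,\ l\neq j\}$. Let $\pi(p)$ be the probability that the rows indexed by $I_p$ are linearly dependent. Then
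\begin{align*}
\pi_j(\eta)&\leq\Prob(j\in H(A))\leq\pi_j(1-\eta),\\
\pi(\eta)&\leq\Prob(H(A)\neq\emptyset)\leq2\pi(1-\eta).
\end{align*}
For uniform labels, $\Prob(j\in H(A))=\pi_j(1/2)$ exactly.
\end{thm}
\begin{IEEEproof}
The set $Q'$ contains a subspace distributed as $\R^{I_\eta}$ and is contained in one distributed as $\R^{I_{1-\eta}}$. For the first line, condition on $y_j$ and apply Lemma~\ref{lem:reflect} in the other coordinates to
\[
\K=\Big\{u : \sum_{l\neq j}u_la_l=-y_ja_j\Big\}.
\]

For the second line, pick one nonzero vector of $\mathrm{Ker}(M^T)$ in each orthant and each coordinate subspace that contains one. Let $g$ be orthogonal to none of these finitely many vectors, and let $\K=\{u : M^Tu=0,\ \langle g,u\rangle=1\}$. Then $\K$ meets $\R^I$ if and only if the rows in $I$ are dependent. Also, $H(A)\neq\emptyset$ if and only if $\K$ or $-\K$ meets $Q(y)$. We apply the lemma to both sets.
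\end{IEEEproof}

For rows in general position, $\pi_j(1/2)=\Prob(\mathrm{Bin}(m-1,\frac12)\geq n)$, which is the formula of Wendel and Cover.

\subsection{Sparse data}

We use three published results on the incidence matrix of $\ell$ independent uniform $\omega$-subsets of $\{1,\dots,n\}$, with $\ell/n\to c$.
\begin{itemize}
\item[(a)] If $c<c_\omega$, its rows are w.h.p.\ linearly independent modulo~2 \cite{DM,DGM,PS}.
\item[(b)] If $c>c_\omega$, then $R(c)<c$ and its rank modulo~2 is w.h.p.\ $(R(c)+o(1))n$ \cite{CFP,ACGM}.
\item[(c)] If $c>c_\omega$, its 2-core consists w.h.p.\ of $(c\rho^\omega+o(1))n$ rows, which cover $(\rho-c\omega\rho^{\omega-1}(1-\rho)+o(1))n$ columns~\cite{Mol}. The 2-core is the largest set of rows that covers no column exactly once.
\end{itemize}
Whatever the signs of the entries, the real rank is at least the rank modulo~2. It is at most the number of rows outside the 2-core plus the number of columns that the 2-core covers, which is $(R(c)+o(1))n$ by~(c). So (a) and (b) also hold over~$\R$ for the rows of $M$.

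From now on, $c=\alpha/2$ and $\rho=\rho(c)$.

\begin{thm}\label{thm:threshold}
In the sparse random model:
\begin{itemize}
\item[(i)] if $\alpha<\alpha_\omega$, then $H(A)=\emptyset$ w.h.p.;
\item[(ii)] if $\alpha>\alpha_\omega$, then $\abs{H(A)}/m$ converges in probability to $\rho^\omega\in(0,1)$, and w.h.p.\ $\bar f_A\geq(c-R(c))/\alpha-o(1)$.
\end{itemize}
\end{thm}

The proof compares the hard core with the outcome of the pure literal rule. A \emph{literal} is a pair $v=(i,\sigma)$ with $\sigma=\pm1$, and its opposite is $\bar v=(i,-\sigma)$. It \emph{occurs} in row $j$ if $A_{j,i}=\sigma$.

Let $P_0$ be the set of all rows. Let $P_{k+1}$ be the set of rows of $P_k$ all of whose literals have an opposite occurring in $P_k$. We call this process \emph{peeling} and denote its limit by $P_\infty$. If $A^T\phi=0$ with $\phi\geq0$, the literals occurring in the support of $\phi$ come in opposite pairs. Hence $H(A)\subseteq P_\infty$.

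Let $B_0$ be the set of all literals. Let $B_{k+1}$ be the set of literals that occur in a row whose other literals all have their opposites in $B_k$. These sets decrease with $k$, and
\begin{equation}\label{eq:local}
j\in P_k\iff \bar w\in B_k\text{ for every literal $w$ of row $j$}.
\end{equation}
Both implications follow by induction on $k$. For the reverse one, note that each literal $w$ of row $j$ is in $B_{k+1}\subseteq B_{k-1}$, so the row witnessing $\bar w\in B_k$ is in $P_{k-1}$.

The neighbourhood of fixed radius of a row or a feature is w.h.p.\ a tree. In the limit, the literals occur in independent Poisson$(c\omega)$ numbers of further rows, and two such neighbourhoods are independent. By Chebyshev's inequality, proportions defined by conditions of fixed radius converge in probability to their values on this tree. Put $\rho_0=1$ and $\rho_{k+1}=1-\exp(-c\omega\rho_k^{\omega-1})$, so that $\rho_k\downarrow\rho$. Then $B_k$ contains a proportion $\rho_k+o(1)$ of the literals of each sign, and
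\begin{equation}\label{eq:Pk}
\abs{P_k}/m\to\rho_k^\omega\quad\text{in probability.}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
Since $\abs{I_{1/2}}/n\to c$, part (i) follows from Theorem~\ref{thm:general} and~(a).

For (ii), \eqref{eq:Pk} gives $\abs{H(A)}\leq(\rho^\omega+o(1))m$ w.h.p. Let $q_\ell$ be the probability that a new row is in the span of $\ell$ independently drawn rows. It is nondecreasing in $\ell$, and $1-q_\ell$ is the expected increase of the rank. For $c_\omega<c_1<c_2<c$, fact (b) and~\eqref{eq:Rprime} give
\begin{equation}\label{eq:avg}
\frac1{(c_2-c_1)n}\sum_{c_1n\leq\ell<c_2n}q_\ell\geq\rho(c_1)^\omega-o(1).
\end{equation}
The same lower bound then holds for every $q_\ell$ with $\ell\geq c_2n$. Letting $c_1\uparrow c$, Theorem~\ref{thm:general} yields $\E\abs{H(A)}/m\geq\rho^\omega-o(1)$. Together with the upper bound, this proves convergence in probability.

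Finally, $e^x\geq\phi x+\phi-\phi\log\phi\geq\phi x+2\phi-\phi^2$ for all real $x$ and $\phi\geq0$. So, for any vector $g$ of signs,
\[
m\bar f_A\geq\max\{2\langle g,u\rangle-\norm u_2^2 : M^Tu=0,\ u\in Q(y)\}.
\]
Take $g$ uniform and independent of the data. By Lemma~\ref{lem:reflect}, the maximum has the law of $g^T\Pi g$, where $\Pi$ is the orthogonal projector on $\mathrm{Ker}(M^T)\cap\R^{I_{1/2}}$. Given $\Pi$, it has mean $\mathrm{tr}\,\Pi$ and variance at most $2m$. By (b), $\mathrm{tr}\,\Pi=(c-R(c)+o(1))n$ w.h.p.
\end{IEEEproof}

\subsection{Computation and extensions}

Finding the hard core is in general a linear programming problem. For $\alpha>\alpha_\omega$, Theorem~\ref{thm:threshold} and~\eqref{eq:Pk} show that $\abs{P_\infty\setminus H(A)}=o(n)$ w.h.p. So peeling, which takes linear time, finds it up to a negligible error.

The mixed case is not specific to uniform labels. Let $y^*$ depend on $M$ in any way and let $\eta>0$. By Theorem~\ref{thm:general}, the hard core is w.h.p.\ empty if $\alpha<c_\omega/(1-\eta)$ and nonempty if $\alpha>c_\omega/\eta$. It is w.h.p.\ not the whole sample, since some feature occurs in only one row.

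The threshold $\alpha_\omega$ also governs the feasibility of the random linear programs $y_j(\langle a_j,\lambda\rangle-b_j)\geq0$, where $b$ has a density and is independent of the data. Indeed, Lemma~\ref{lem:reflect} with $\K=\mathrm{Im}(M)-b$ shows that, given $M$, the probability of feasibility is exactly $1-\pi(1/2)$.

\section{Convergence of parallel coordinate descent on sparse random data}

Let $\hat S$ be a uniform $\tau$-subset of the coordinates, and let $h_{[\hat S]}$ be the vector $h$ with its other coordinates set to zero. Since $\abs{A_{j,i}}\leq1$, Theorem~1 of~\cite{Fer} provides a computable $\beta\in[1,\min(\omega,\tau)]$ such that, for all $\lambda$ and $h$,
\begin{equation}\label{eq:eso}
\E F(\lambda+h_{[\hat S]})\leq F(\lambda)+\frac\tau n\Big(\langle\nabla F(\lambda),h\rangle+\frac\beta2\norm h_2^2\Big).
\end{equation}
Algorithm~\ref{alg:pcd} is the method of~\cite{Fer} without its monotonicity test, which we do not need.

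\begin{algorithm}
\begin{algorithmic}
\STATE $\lambda^0\leftarrow0$
\FOR{$t\geq0$}
\STATE Draw a uniform set $S^t$ of $\tau$ coordinates.
\STATE $\lambda^{t+1}\leftarrow\lambda^t-\frac1\beta(\nabla F(\lambda^t))_{[S^t]}$
\ENDFOR
\end{algorithmic}
\caption{Parallel Adaboost \cite{Fer}}
\label{alg:pcd}
\end{algorithm}

In the worst case it needs exponentially many iterations. Take $A\lambda$ with entries $-\lambda_1$, $-\lambda_2$ and $\lambda_i+\lambda_{i+1}-\lambda_{i+2}$ for $i\leq n-2$. A loss below $1/(em)$ forces the weights to grow at least like the Fibonacci numbers, while an iteration changes each weight by at most~$1$.

Theorem~\ref{thm:convergence} shows that random data in the mixed case contain no such obstruction. The proofs of this section are in the appendix. In the statements, expectations are over the choices of the algorithm.

\begin{thm}\label{thm:convergence}
Suppose $\alpha>\alpha_\omega$. There is a constant $K=K(\alpha,\omega)$ such that w.h.p.\ the following holds for all $0<\epsilon\leq1/2$ and all $\tau$. Some $\lambda^*$ satisfies
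\[
f(A\lambda^*)\leq\bar f_A+\epsilon,\qquad\norm{\lambda^*}_2\leq n^K\log(1/\epsilon),
\]
and the iterates of Algorithm~\ref{alg:pcd} satisfy
\[
\E\log\frac{f(A\lambda^T)}{\bar f_A}\leq\epsilon
\quad\text{for}\quad
T\geq\frac\beta\tau\,n^{2K+2}\,\frac{\log^2(1/\epsilon)}\epsilon .
\]
\end{thm}

We turn to the other two cases. Below the threshold, the margin is at least an inverse polynomial, with an exponent that depends on neither $\alpha$ nor $\omega$. For a fixed accuracy, weights of bounded mean square are enough.

\begin{prop}\label{prop:weak}
Suppose $\alpha<\alpha_\omega$.
\begin{itemize}
\item[(i)] W.h.p., $\norm{A^T\phi}_2\geq n^{-9}\norm\phi_1$ for all $\phi\geq0$. Consequently $\E F(\lambda^T)\leq-\tau T/(2\beta n^{19})$.
\item[(ii)] For each $\epsilon\in(0,1)$ there is a constant $\Lambda\geq1$ such that, for large $n$ and with probability at least $1-\epsilon$, some $\lambda^*$ has $\norm{\lambda^*}_2^2\leq\Lambda n$ and $f(A\lambda^*)\leq\epsilon$. Then $\E F(\lambda^T)\leq(1+\log\epsilon)/2$ for $T\geq\Lambda\beta n^2/\tau$.
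\end{itemize}
\end{prop}

\begin{prop}\label{prop:attain}
Take instead $m\sim b\,\frac2\omega\,n\log n$. If $0<b<1$, then w.h.p.\ $0<\abs{H(A)}<m$. If $b>1$, then w.h.p.\ $\abs{H(A)}=m$.
\end{prop}

The bounds on $\lambda^*$ are properties of the data and apply to other methods. For instance, the classical Adaboost algorithm comes within $\epsilon$ of the loss of $\lambda^*$ in a number of rounds polynomial in $\norm{\lambda^*}_1$ and $1/\epsilon$ \cite{MRS}. It is therefore also w.h.p.\ polynomial for every $\alpha\neq\alpha_\omega$.

\section{Numerical values}

Table~\ref{tab:values} evaluates the formulas above. Its second column is the density at which~\eqref{eq:rho} acquires a positive solution, which is the threshold of the pure literal rule~\cite{Mol}. Between this density and $\alpha_\omega$, peeling gets stuck, yet the data are separable and coordinate descent separates them in polynomial time. As $\omega$ grows, the values approach those of dense data.

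\begin{table}[h]
\centering
\caption{Thresholds for $m/n$, and proportion of examples in the hard core just above $\alpha_\omega$}
\label{tab:values}
\begin{tabular}{c|ccc}
$\omega$ & pure literal rule & $\alpha_\omega$ & $\rho(c_\omega)^\omega$\\ \hline
3 & 1.637 & 1.8359 & 0.689\\
4 & 1.545 & 1.9535 & 0.894\\
5 & 1.404 & 1.9849 & 0.960\\
dense & -- & 2 & 1
\end{tabular}
\end{table}

\section{Conclusion}

We located the three cases of the Adaboost problem on sparse random data. The mixed case, which never occurs for points in general position, runs from $m=2c_\omega n$ to $m\sim\frac2\omega n\log n$. At every fixed density other than the threshold, parallel coordinate descent is polynomial, with the speedup factor $\tau/\beta$ of~\cite{Fer}.

We did not optimise the exponents, and we do not treat $\alpha=\alpha_\omega$. For noisy labels that carry a signal, we only place the transition between $c_\omega/(1-\eta)$ and $c_\omega/\eta$. Its exact position remains open.

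\section*{Appendix: Proof of the convergence results}

Integrality of determinants shows that most rows are well conditioned in a random half of the data. Lemma~\ref{lem:reflect} transfers this to random labels. An expansion argument then shows that one very large coefficient would force a linear number of large ones, apart from a few exceptions that can be repaired. Throughout, $n$ is large.

The first lemma is standard (see~\cite{TTR}). We include the proof because $\lambda^*$ is not a minimiser here.

\begin{lem}\label{lem:descent}
For all $\lambda^*$, Algorithm~\ref{alg:pcd} satisfies
\begin{gather}
\E[F(\lambda^{t+1})\mid\lambda^t]\leq F(\lambda^t)-\frac\tau{2\beta n}\norm{\nabla F(\lambda^t)}_2^2,\label{eq:decrease}\\
\E F(\lambda^T)-F(\lambda^*)\leq\frac{\frac\beta2\norm{\lambda^*}_2^2-F(\lambda^*)}{1+\tau T/n}.\label{eq:compare}
\end{gather}
\end{lem}
\begin{IEEEproof}
Inequality~\eqref{eq:decrease} is~\eqref{eq:eso} with $h=-\nabla F(\lambda^t)/\beta$. Let $V_t=\frac\beta2\norm{\lambda^t-\lambda^*}_2^2+F(\lambda^t)-F(\lambda^*)$ and $g_t=\E F(\lambda^t)-F(\lambda^*)$. Expanding the square and using~\eqref{eq:decrease} and convexity,
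\[
\E V_{t+1}-\E V_t\leq-\frac\tau n\E\langle\nabla F(\lambda^t),\lambda^t-\lambda^*\rangle\leq-\frac\tau ng_t .
\]
As $g_t$ is nonincreasing, $g_T\leq\E V_T\leq V_0-\frac{\tau T}ng_T$.
\end{IEEEproof}

The next lemma uses the determinant argument of L\"uck~\cite{Luck}.

\begin{lem}\label{lem:typical}
Let $a$ be a new row, independent of $A$ and distributed as its rows.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_\omega$, the probability that $\norm{a-A^T\phi}_2\leq1/n$ for some $\phi\geq0$ tends to $0$.
\item[(ii)] If $\alpha>\alpha_\omega$, the probability that $a=A^T\phi$ for some $\phi\geq0$ with $\norm\phi_2\leq n$ is at least $\rho^\omega-o(1)$.
\end{itemize}
The same holds if $A$ has $m-1$ rows.
\end{lem}
\begin{IEEEproof}
Let $a_1,\dots,a_\ell$ be integer vectors of squared norm $\omega$, with Gram matrix $G$ of rank $r$. Let $d_j$ be the distance from $a_j$ to the span of its predecessors. When $d_j=0$, let $\kappa_j$ be the least Euclidean norm of coefficients expressing $a_j$ in terms of them. Gram--Schmidt orthogonalisation of the vectors $(e_j,\sqrt x\,a_j)$ gives
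\[
\det(\mathrm{Id}+xG)=\prod_j\min_u\Big(1+\norm u_2^2+x\Big\lVert a_j-\sum_{l<j}u_la_l\Big\rVert_2^2\Big).
\]
Divide by $x^r$ and let $x\to\infty$. The polynomial on the left has nonnegative coefficients, so
\[
\prod_{d_j>0}d_j^2\prod_{d_j=0}(1+\kappa_j^2)\leq\det(\mathrm{Id}+G)\leq(1+\omega)^\ell .
\]
The first product is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Each of its factors is at most $\omega$. Hence only $O(\ell/\log n)$ indices have $0<d_j\leq1/n$ or $\kappa_j>n$.

By Lemma~\ref{lem:reflect}, in (i) and (ii) we may replace $A^T\phi$, $\phi\geq0$, by $M^Tu$, $u\in\R^{I_{1/2}}$. Both events then become more likely as rows are added.

For (i), take $c<c_1<c_2<c_\omega$. By the count above and fact~(a), the expected number of $j\leq c_2n$ with $d_j\leq1/n$ is $o(n)$. By monotonicity, $\Prob(d_j\leq1/n)=o(1)$ uniformly for $j\leq c_1n$.

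For (ii), the count shows that~\eqref{eq:avg} remains true when $q_\ell$ also requires coefficients of norm at most $n$. We conclude as in the proof of Theorem~\ref{thm:threshold}.
\end{IEEEproof}

\begin{lem}\label{lem:sparse}
Let $J_j$ be the support of row $j$. For every $\delta>0$ there is $\xi>0$ such that w.h.p.\ every set $U$ of at most $\xi n$ features satisfies
\[
\sum_j(\abs{J_j\cap U}-1)_+\leq(1+\delta)\abs U .
\]
\end{lem}
\begin{IEEEproof}
Let $\abs U=s=xn$. We have
\[
\E\,x^{-(\abs{J_j\cap U}-1)_+}\leq1+\sum_{r\geq2}\binom\omega rx^rx^{1-r}\leq1+2^\omega x .
\]
There are at most $(e/x)^s$ such sets. By Markov's inequality, one of them fails with probability at most $(e^{1+2^\omega\alpha}x^\delta)^s$. For small $\xi$, the sum over $1\leq s\leq\xi n$ tends to $0$.
\end{IEEEproof}

For a literal $v=(i,\sigma)$, write $\lambda(v)=\sigma\lambda_i$. Then $(A\lambda)_j$ is the sum of $\lambda(v)$ over the literals of row $j$. If $\lambda(v)$ is very large and the loss is bounded, every row containing $v$ must contain another literal that compensates for it. The following definition records such chains.

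\begin{defn}
Fix $k$. A \emph{cascade} consists of a set $L$ of literals with no opposite pair, a root in $L$, a subset of \emph{expanded} elements of $L$, and arcs. For each occurrence of an expanded $v$ in a row of $P_k$ there is one arc $v\to w$, where $w\in L$ and $\bar w$ is another literal of that row. Every element of $L$ must be reachable from the root. The size of the cascade is $\abs L$, and it is \emph{closed} if all its elements are expanded.
\end{defn}

The next lemma rests on~\eqref{eq:theta}. The same inequality controls the clusters of XORSAT solutions in~\cite{AM,IKKM}.

\begin{lem}\label{lem:cascade}
Suppose $\alpha>\alpha_\omega$. There are $\delta,\xi,K_1>0$ such that, for every sufficiently large fixed $k$, w.h.p.:
\begin{itemize}
\item[(i)] every cascade of size $s\in[K_1\log n,\xi n]$ has more than $\delta s$ unexpanded elements;
\item[(ii)] at most $\log n$ literals are roots of a closed cascade of size at most $\xi n$ that contains a directed cycle.
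\end{itemize}
\end{lem}
\begin{IEEEproof}
\emph{Degrees.} Give each row $\omega$ \emph{slots}, holding its literals in random order. Call the occurrences in the rows of $P_k$ \emph{tokens}, and let $D(v)$ be the number of tokens of $v$. For signed features, all tokens form one class. For binary features, there is one class for each label. In a class of $N$ tokens, let $\nu_d$ be the proportion of tokens whose literal $w$ has $D(\bar w)=d$.

If $w$ occurs in $P_k$, then by~\eqref{eq:local} $D(\bar w)$ counts the rows containing $\bar w$ whose other literals have their opposites in $B_k$. On the limit tree this count is Poisson with mean $\mu_k=c\omega\rho_k^{\omega-1}$, before conditioning on $\bar w\in B_k$. It is positive exactly when $\bar w\in B_{k+1}$. Thus, in probability,
\[
\nu_0\to1-\rho_{k+1}/\rho_k,\qquad\nu_1\to\mu_ke^{-\mu_k}/\rho_k .
\]
As $k\to\infty$, these limits tend to $0$ and $\theta/(\omega-1)$.

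Fix $\theta<\theta_1<\theta_2<1$ and $\zeta\in(0,1)$ with $\theta+(\omega-1)\zeta<\theta_1$. Put $\Delta=2\log n/\log\log n$. For large $k$, w.h.p.\ every class satisfies
\begin{equation}\label{eq:good}
\begin{gathered}
N\geq\rho^\omega m,\qquad\max_vD(v)\leq\Delta,\\
(\omega-1)(\nu_0/\zeta+\nu_1+\zeta)\leq\theta_1,
\end{gathered}
\end{equation}
where the bound on $D$ is the usual binomial tail bound.

Consider a cascade of size $s\leq\xi n$. A row that meets $r$ of its features carries at most $(r-1)_+$ arcs, since $L$ has no opposite pair. By Lemma~\ref{lem:sparse}, it is therefore enough to count the cascades with at most $(1+\delta)s$ arcs and at most $\delta s$ unexpanded elements. They satisfy
\begin{equation}\label{eq:thin}
\sum_{w\in L,\ w\neq\text{root}}(\min(D(w),2)-1)\leq3\delta s+1 .
\end{equation}

\emph{Uniformity.} For this count, let the features of a row be drawn with repetition allowed. Our model is this one conditioned on an event whose probability is bounded below. So it suffices to bound expectations in the new model, on the event~\eqref{eq:good}.

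Permuting the tokens of a class among its slots changes neither the probability of the data nor the sets $P_0,\dots,P_k$. Condition on $P_k$, on the other rows, on the classes of the slots and on $D$. The tokens of each class are then matched uniformly to its slots.

\emph{Counting.} Search a cascade breadth first, taking the tokens of each expanded element in a fixed order. Call an arc \emph{new} if it reaches an element for the first time, and \emph{old} otherwise. There are $s-1$ new arcs and at most $\delta s+1$ old ones. The \emph{code} of the cascade lists the root, the ranks of the unexpanded elements, the ranks of the old arcs and, for each new arc, which of the $\omega-1$ other slots of its row it uses. The number of codes is at most
\[
O(ns)\,(\omega-1)^{s-1}e^{s\chi(\delta)},
\]
where $\chi(\delta)\to0$ as $\delta\to0$.

Fix a code and follow it. At each new arc, reveal the slot of its starting token and then the token in the designated slot. Reveal nothing at old arcs. If the code describes a cascade, the designated slot has not been revealed before, because its feature is new. Otherwise we discard the code. The token found is thus uniform among at least $N-2s$ unrevealed tokens of its class. If its literal is $\bar w$, the conditional mean of $\zeta^{\min(D(w),2)-1}$ is at most
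\[
\frac N{N-2s}\Big(\frac{\nu_0}\zeta+\nu_1+\zeta\Big)\leq\frac{\theta_1}{(1-\delta)(\omega-1)},
\]
provided that $2\xi n\leq\delta\rho^\omega m$. By Markov's inequality, the code describes a cascade satisfying~\eqref{eq:thin} with probability at most
\[
\zeta^{-3\delta s-1}\Big(\frac{\theta_1}{(1-\delta)(\omega-1)}\Big)^{s-1}.
\]
Choose $\delta$ such that $\theta_1e^{\chi(\delta)}\zeta^{-3\delta}/(1-\delta)\leq\theta_2$, and then choose $\xi$. Neither depends on $k$. The expected number of successful codes of size $s$ is $O(ns\theta_2^s)$, which gives (i) for large $K_1$.

A cascade with a directed cycle has an old arc. The starting token of the first one is still unrevealed at the end of the search. It must share a row with one of the at most $s\Delta$ tokens of the opposites of $L$. This has conditional probability $O(s\Delta/n)$. The expected number of roots in (ii) is therefore $O(\Delta\sum_ss^2\theta_2^s)=o(\log n)$.
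\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convergence}]
Take $\delta,\xi,K_1$ from Lemma~\ref{lem:cascade} and a large fixed $k$. Call $\lambda$ \emph{admissible} if $f(A\lambda)\leq1$, which implies $(A\lambda)_j\leq\log m$ for all $j$. The steps below hold w.h.p., simultaneously for all admissible $\lambda$.

\emph{Step 1: the set $W=\{v\in B_k : \lambda(v)\geq n^2\}$ has at most $\xi n$ elements.}
Let $a$ be a new row. Call it \emph{cheap} if the event in Lemma~\ref{lem:typical}(ii) occurs, and \emph{blocked} if all its literals are in $B_k$. If $a$ is cheap, then $-a$ is in the hard core of the matrix $A$ enlarged by the row $-a$. By~\eqref{eq:local}, $a$ is then blocked, unless a neighbourhood of fixed radius of the new row contains a cycle. The latter event has probability $o(1)$.

For every $k$, $\Prob(\text{blocked}\mid A)\to\rho_k^\omega$ in probability. Hence $\Prob(\text{cheap}\mid A)\leq\rho^\omega+o(1)$ w.h.p. By Lemma~\ref{lem:typical}(ii), this conditional probability converges to $\rho^\omega$. So w.h.p.
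\[
\Prob(\text{blocked, not cheap}\mid A)\leq\rho_k^\omega-\rho^\omega+o(1).
\]
A cheap row has $\langle a,\lambda\rangle\leq n\sqrt m\log m<n^2$. A row with all its literals in $W$ is therefore blocked and not cheap. For both kinds of features, such rows have probability at least $\frac12(\abs W/2n)^\omega-o(1)$. The claim follows for large $k$.

\emph{Step 2: for some $h_0=O(\log n)$, at most $\log n$ features occurring in $P_\infty$ have $\abs{\lambda_i}\geq n^2\omega^{h_0}$.}
Both literals of such a feature occur in $P_\infty$. Let $v_0$ be the one with $\lambda(v_0)>0$. If $\lambda(v)\geq n^2$, every row containing $v$ contains a literal $\bar w$ with
\[
\lambda(w)\geq\frac{\lambda(v)-\log m}{\omega-1}\geq\frac{\lambda(v)}\omega .
\]
Fix one such arc for each occurrence of $v$ in $P_k$. For $1\leq h\leq h_0$, let $L_h$ be the cascade grown from $v_0$ by expanding the elements with $\lambda(v)\geq n^2\omega^{h_0-h+1}$. All elements of $L_h$ have $\lambda(v)\geq n^2\omega^{h_0-h}$, so they are expanded in $L_{h+1}$. By~\eqref{eq:local}, they are in $B_k$. Step~1 gives $\abs{L_h}\leq\xi n$.

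Suppose the sets $L_h$ increase strictly. Then $\abs{L_h}\geq h$, and Lemma~\ref{lem:cascade}(i) gives $\abs{L_h}<(1-\delta)\abs{L_{h+1}}$ for $h\geq K_1\log n$. This is impossible for $h_0=\lceil(K_1+1/\delta)\log n\rceil+3$. So some $L_h$ is closed.

An arc carried by a row of $P_\infty$ leads to a literal that occurs in $P_\infty$. Following such arcs from $v_0$, we find a directed cycle. Lemma~\ref{lem:cascade}(ii) now proves the claim.

\emph{Step 3: $P_\infty=P_{r_0}$ for some $r_0=O(\log n)$.}
Say that $w$ is \emph{pure at time $r$} if $P_r$ is the first set in which $w$ does not occur, and $\bar w$ occurs in $P_r$. Two opposite literals cannot both be pure, even at different times. Every row of $P_r\setminus P_{r+1}$ contains the opposite of a literal that is pure at time $r$.

Suppose $P_r\neq P_{r+1}$ with $r>k$, and take as root a literal that is pure at time $r$. A row of $P_k$ containing a pure literal $v$ lies in some $P_{r'}\setminus P_{r'+1}$. Send its arc from $v$ to a literal that is pure at time $r'$. Expanding every element reached, we get a closed cascade.

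A literal that is pure at time $r'>k$ occurs in $P_{r'-1}\setminus P_{r'}$, so the size of the cascade is at least $r-k$. It is at most $1+\omega\abs{P_k\setminus H(A)}$. For large $k$, this is below $\xi n$ by~\eqref{eq:Pk} and Theorem~\ref{thm:threshold}. Lemma~\ref{lem:cascade}(i) gives $r<k+K_1\log n$.

\emph{Step 4: reduction of the weights.}
Let $z=\log(1/\epsilon)$, and let $X$ be the set of at most $\log n$ features found in Step~2. Consider the system
\begin{equation}\label{eq:repair}
(A\lambda')_j\leq\max((A\lambda)_j,-z),\qquad j\in P_\infty,
\end{equation}
in the unknowns $(\lambda'_i)_{i\in X}$, with $\lambda'_i=\lambda_i$ for the other features of $P_\infty$. It is feasible, and its constant terms are at most $z+n^{O(1)}$ in absolute value. A feasible system has a solution obtained by solving a nonsingular square subsystem and setting the other unknowns to zero. The minors here are integers of absolute value at most $\omega^{\abs X/2}=n^{O(1)}$. By Cramer's rule, there is a solution bounded by some $Z$ with $z\leq Z\leq n^{O(1)}z$.

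It remains to define $\lambda'$ on the features absent from $P_\infty$. Set $\lambda'(w)=Z\omega^{r_0-r}$ if $w$ is pure at time $r$, and set the remaining weights to zero. A row of $P_r\setminus P_{r+1}$ has a term equal to $-Z\omega^{r_0-r}$, and each of its other terms is at most $Z\omega^{r_0-r-1}$. Its value is thus at most $-Z\leq-z$.

Now~\eqref{eq:repair} holds for all rows, so $f(A\lambda')\leq f(A\lambda)+\epsilon$. By Step~3, $\norm{\lambda'}_2\leq n^Kz$ for a constant $K$. Applying this to a minimising sequence and taking a limit point gives $\lambda^*$.

\emph{Step 5: iteration count.}
Take $\lambda^*$ for the accuracy $\epsilon/(2m)$. As $\bar f_A\geq1/m$, we have $F(\lambda^*)-\log\bar f_A\leq\epsilon/2$ and $-F(\lambda^*)\leq\log m$. The right-hand side of~\eqref{eq:compare} is at most $\epsilon/2$ for the stated $T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:weak}]
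(i) As in the work of Rudelson and Vershynin~\cite{RV}, we combine distance estimates with the fact that approximate dependencies are spread out. Let
\[
d_j=\min\{\norm{A^T\phi}_2 : \phi\geq0,\ \phi_j=1\}.
\]
By Lemma~\ref{lem:typical}(i), w.h.p.\ only $o(n)$ rows have $d_j\leq1/n$.

Apply Lemma~\ref{lem:sparse} with $\delta=1/7$ and $\xi\leq\min(1,\alpha)$, and let $s_0=\lfloor\xi n/\omega\rfloor$. Any $s\leq s_0$ rows cover at least $\frac78(\omega-1)s$ features. So they cover at least $\frac74(\omega-1)s-\omega s\geq\omega s/6$ features exactly once.

Let $\phi\geq0$ have sum $1$, and order the rows so that $\phi$ is nonincreasing. Put $z_s=\sum_{j>s}\phi_j+\norm{A^T\phi}_1/\omega$. Summing over the features covered exactly once by the first $s$ rows,
\[
\norm{A^T\phi}_1\geq\frac{\omega s}6\phi_s-\omega\sum_{j>s}\phi_j .
\]
Thus $z_{s-1}=z_s+\phi_s\leq(1+6/s)z_s$, and $z_{s_0}\geq\binom{s_0+6}6^{-1}\geq n^{-6}$.

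Either $\norm{A^T\phi}_1\geq n^{-6}$, or $\phi_j\geq n^{-6}/(2m)$ for all $j\leq s_0$. In the second case one of these rows has $d_j>1/n$, and $\norm{A^T\phi}_2\geq\phi_jd_j$. In both cases $\norm{A^T\phi}_2\geq n^{-9}$. Since $\nabla F(\lambda)=A^T\phi$ for a probability vector $\phi$, the rate follows from~\eqref{eq:decrease}.

(ii) Choose $\alpha'\in(\alpha,\alpha_\omega)$ and $p\in(0,1/2)$ with $(1-p)\alpha'>\alpha$. Draw a larger instance $(M',y)$ with $m'=\lfloor\alpha'n\rfloor$ rows. Let $g_1,\dots,g_{m'}$ be independent, equal to $\pm1$ with probability $p$ each and to $0$ otherwise. For constants $b>0$ and $\sigma\in(0,1)$, consider the convex function
\[
\Gamma(u)=\inf_\lambda\Big(\sigma^2\norm\lambda_2^2+\sum_j\cosh(be_j)\Big),\quad e=M'\lambda+u-g .
\]

We first bound its infimum over $\R^{I_{1/2}}$. Let $J$ be the complement of $I_{1/2}$, and let $G$ be the Gram matrix of the rows in $J$. Let $\Pi$ be the projector on the eigenvectors of $G$ with eigenvalue below $\sigma^2$. We can achieve $e_J=-\Pi g_J$ and $e_j=0$ outside $J$, with $\sigma^2\norm\lambda_2^2\leq m'$. Averaging over $g$,
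\[
\E_g\cosh(be_j)\leq e^{b^2\Pi_{jj}/2}\leq1+e^{b^2/2}\,\Pi_{jj}\qquad(j\in J).
\]
By fact (a), $G$ is w.h.p.\ nonsingular, and then
\[
1\leq\det G\leq\sigma^{2\,\mathrm{tr}\,\Pi}(1+\omega)^{m'} .
\]
So $\E\,\mathrm{tr}\,\Pi\leq e^{-b^2/2}m'$ if $\sigma$ is small enough in terms of $b$. The expected infimum is then at most $3m'$.

By Lemma~\ref{lem:reflect}, we can choose $u\in Q(y)$ and $\lambda$ whose expected cost is at most $4m'$. They satisfy
\[
y_j(M'\lambda)_j\leq y_jg_j+\abs{e_j}.
\]
Keep the first $m$ rows with $y_jg_j\neq1$; w.h.p.\ there are enough. The products $y_jg_j$ are independent of $(M',y)$, so the kept rows form a copy of $A$.

Let $\mathcal F$ be generated by $M'$, $y$ and the set $\{j : y_jg_j=1\}$, and put $\lambda^*=b\,\E[\lambda\mid\mathcal F]$. A kept row has $\E[y_jg_j\mid\mathcal F]\leq-p$. By Jensen's inequality,
\[
\exp((A\lambda^*)_j)\leq2e^{-bp}\,\E[\cosh(be_j)\mid\mathcal F].
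\]
On the event that there are enough rows, the expectations of $f(A\lambda^*)$ and $\norm{\lambda^*}_2^2$ are thus $O(e^{-bp})$ and $O(b^2n/\sigma^2)$. Take $b$ large and apply Markov's inequality. The iteration count follows from~\eqref{eq:compare}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:attain}]
Let $b<1$. Theorem~\ref{thm:threshold}, applied to the first $\lceil(\alpha_\omega+1)n\rceil$ rows, shows that $H(A)\neq\emptyset$ w.h.p. Put $x=e^{-\omega m/(2n)}=n^{-b+o(1)}$. The probability that $(i,-1)$ occurs and $(i,1)$ does not is $(1+o(1))x$. For two given features, the joint probability is at most $(1+o(1))x^2$. By Chebyshev's inequality, w.h.p.\ such a feature exists, and its rows are outside the hard core.

Let $b>1$. If $\abs{H(A)}<m$, Stiemke's theorem gives $\lambda\neq0$ with $A\lambda\leq0$. No row can then have a positive term $A_{j,i}\lambda_i$ and no negative one. This condition depends only on the sign vector of $\lambda$. Let $s$ be the size of its support, and fix a small $\xi>0$. A random row violates the condition with probability at least $(1-O(\xi))\omega s/(2n)$ if $s\leq\xi n$, and at least a positive constant otherwise. The union bound over sign vectors gives
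\[
\sum_{s\geq1}\big(2n^{1-b(1-O(\xi))}\big)^s+3^ne^{-\Omega(m)}=o(1).
\]
\end{IEEEproof}

\end{document}
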